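# Throughput of Overloaded Buffered Aloha with Exponential Backoff

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider $n$ nodes with infinite buffers and identical independent Bernoulli inputs of total rate $\hat\lambda$ on a slotted collision channel. A packet that has collided $k$ times is sent with probability $q^k$. Letting time tend to infinity first and $n$ second, we determine the throughput of the exact Markov chain at every load, up to a factor $e^{\pm\Delta_q}$ that does not depend on the load. For $q\ge 1/2$, which includes binary exponential backoff, $\Delta_q<1.4\times10^{-4}$. Up to this factor, the throughput is $\hat\lambda$ when $\hat\lambda\le q$, and it is the root of $S=q^{S/\hat\lambda}$ when $\hat\lambda>q$. For every $q$ it tends to one as the load grows, whereas the usual independence assumption predicts at most $e^{-1}$. In overload, the moments of the queue lengths, divided by the elapsed time and the input rate, are bracketed by those of two generalized arcsine laws. We also prove that in overload the throughput has no constant limit, so that some error factor is unavoidable.

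*Index Terms*—Random access, slotted Aloha, exponential backoff, capture, overload, fluid limit, arcsine law

## I. INTRODUCTION

The basic description of a random access protocol is its curve of throughput against load. For slotted Aloha, the Poisson model that goes back to Abramson [2] gives a curve that peaks at $e^{-1}$ and then collapses. Exponential backoff is meant to prevent this collapse. To our knowledge, its own curve has not been derived rigorously for buffered nodes.

Rigorous work has concentrated on stability. Without queues, binary exponential backoff (BEB) has zero throughput at every positive input rate [3], and no backoff protocol is positive recurrent [4]. With $n$ queues, BEB is stable at small total rates [5], but the improved guarantee of [6] still vanishes polynomially in $n$. It is unstable above $0.567+1/(4n-2)$, and above $1/2$ for large $n$ [7]. The two-node case near capacity is studied in [8]. For nodes that always have a packet, one node captures the channel if first transmissions are immediate [9], and a subset of the nodes may hold it for long periods otherwise [9], [10]. These results do not say how much traffic a large buffered network delivers at a given load.

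A second line of work answers that question by assuming that all transmissions succeed independently with one common probability [11]–[13]. Such decoupling has been justified for Aloha with fixed small transmission probabilities [14]. Lee and Dai [1] applied it to buffered exponential backoff. They identified a *pseudo-stable* regime, in which the traffic is delivered although the nodes are almost always busy. There they obtained the success probability $1-q$ and the throughput

$$\min\{\hat\lambda,\;-(1-q)\ln(1-q)\}.\tag{1}$$

They also observed channel capture, non-stationary queues, and simulated throughputs that depart from (1) in overload.

This paper analyzes the same model without the independence assumption. Let $\alpha=1$ if $\hat\lambda\le q$. Otherwise let $\alpha\in(0,1)$ be the root of

$$q^{\alpha}=\alpha\hat\lambda,\qquad\text{that is,}\qquad \alpha=\frac{W_0\big(\ln(1/q)/\hat\lambda\big)}{\ln(1/q)},\tag{2}$$

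where $W_0$ is the principal branch of the Lambert W function. Put

$$S^*=\alpha\hat\lambda .\tag{3}$$

All the results below concern an initially empty network, with time tending to infinity before $n$ does. The constants $\chi_q\le\Delta_q$ are defined in (10). They are below $1.4\times10^{-4}$ for $q\ge1/2$, but our bounds on them deteriorate as $q\to0$.

**Throughput:** At every load, the throughput lies between $e^{-\Delta_q}S^*$ and $e^{\Delta_q}S^*$. If the load is sufficiently far above $q$ (for BEB, $\hat\lambda\ge0.501$ is enough), collisions occupy a vanishing fraction of the slots. The throughput tends to one as $\hat\lambda\to\infty$ (Theorem 3).

**Pseudo-stability:** If $\hat\lambda\le qe^{-\chi_q}$, all but a vanishing fraction of the traffic is delivered, and the channel is idle a fraction $1-q$ of the time, however small the load. If $\hat\lambda>q$, a positive fraction of the traffic is left behind (Corollary 1).

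**Non-stationarity:** If $\hat\lambda>q$, the moments of the undelivered fraction of a node's traffic are bracketed by those of the laws $\mathrm{Beta}(1-a,a)$ with $a=\min\{1,\alpha e^{\pm2\Delta_q}\}$ (Corollary 2). The throughput has no constant limit (Theorem 4).

The following heuristic explains (2). Suppose the channel is busy a fraction $S$ of the time. A node then fails $k$ times in a row with probability $S^k$, which takes about $q^{-k}$ slots. Its waiting times therefore have tail exponent $\alpha$, where $q^\alpha=S$. When the node finally succeeds, it captures the channel and empties its queue. By the Dynkin–Lamperti theorem [15], its last success before time $t$ occurs on average at time $\alpha t$. Hence $S=\alpha\hat\lambda$.

A proof must show that queues really are emptied, that collisions can be neglected, and that the busy fraction does not swing with time. Section II gives the model and two preliminary lemmas. Section III proves that queues are emptied. Section IV derives the fluid limit, and Section V deals with collisions. Section VI controls the busy fraction and proves the main results. Section VII concludes.

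The main notation is as follows.

- $q$, $b=1/q$: retransmission factor ($0<q<1$) and its inverse
- $\hat\lambda$, $\lambda=\hat\lambda/n$: total input rate and input rate per node
- $Q_i$, $V_i$, $A_i$: queue length, window and age of node $i$
- $\pi$: conditional probability that a slot is idle
- $\sigma_i$: conditional probability that node $i$ succeeds in a slot
- $D(t)$: number of successes before time $t$
- $\beta(t)$, $S(t)$: rates of non-idle slots and of successes in a fluid limit

## II. PRELIMINARY ANALYSIS

### A. The Buffered Network

Fix $q\in(0,1)$ and $\hat\lambda>0$, and let $n\ge4\hat\lambda$. Time $s$ is the start of slot $s$, and all queues are empty at time 0. The *phase* of a node is the number of collisions of its head-of-line packet, and is 0 if the node is empty. Its *window* is $V_i=b^{\text{phase}}$.

A nonempty node transmits in slot $s$ if $\xi_{i,s}\le1/V_i$, where the $\xi_{i,s}$ are independent and uniform on $[0,1]$. A lone transmission succeeds: the packet leaves and the phase returns to 0. Otherwise every transmitter increases its phase by one. At the end of the slot each node independently receives a packet with probability $\lambda$. The *age* $A_i$ is the number of slots since the last success of node $i$, or since time 0 if there has been none.

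We say that events $E_{n,t}$ hold *in the long run* if

$$\lim_{n\to\infty}\liminf_{t\to\infty}\Pr\{E_{n,t}\}=1.\tag{4}$$

Integer parts of large times are omitted.

For a nonempty node $i$, the probability that no other node transmits is $\pi+\sigma_i$. Thus $\sigma_i=(\pi+\sigma_i)/V_i$, and

$$\sigma_i\ge\pi/V_i,\qquad \sigma_i=\pi/(V_i-1)\ \text{ if }V_i>1.\tag{5}$$

The conditional mean increment of its window is

$$(b-1)(1-\pi-\sigma_i)-\sigma_i(V_i-1)=b(1-\pi)-1-(b-1)\sigma_i.\tag{6}$$

The *free schedule* of a node, started at a stopping time, is the evolution it would have if all its later transmissions collided. Given the past, the free schedules of different nodes are independent. A node follows its free schedule until its next success. The upward increments of a window, free or not, have mean at most $b-1$ per slot.

The time needed by a free window to exceed $v\ge1$ is at most a sum of geometric variables with means $1/\lambda$ and $1,b,b^2,\ldots\le v$. The inequalities of Minkowski and Markov give

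$$\Pr\{\text{free window after $s$ slots}\le v\}\le C_q\Big(\frac{v+1/\lambda}{s}\Big)^3.\tag{7}$$

### B. A Packet in a Varying Environment

Consider a packet in continuous time that transmits at rate $q^k$ in phase $k$, and fails with probability $\beta(\tau)$ at time $\tau$. The probability $p_k(\tau)$ that it is still waiting and is in phase $k\ge0$ satisfies

$$\dot p_k=\beta q^{k-1}p_{k-1}-q^kp_k,\qquad p_{-1}=0,\qquad p_k(0)=\mathbf 1\{k=0\}.\tag{8}$$

Let $h=\sum_kq^kp_k/\sum_kp_k$ be its conditional transmission rate. Write $h_\gamma$ for this function when $\beta\equiv\gamma$. Define

$$r(\gamma)=\frac{\ln(1/\gamma)}{(1-\gamma)\ln b},\qquad \Theta_a(\tau)=\frac{\ln b}{\Gamma(a)}\sum_{m\in\mathbb Z}(q^m\tau)^ae^{-q^m\tau},\tag{9}$$

with $r(1)=1/\ln b$ and $\Theta_0=1$. The function $\Theta_a$ is periodic in $\ln\tau$. Our error constants are

$$\chi_q=\sup_{0\le a\le1,\ \tau>0}\Big|\ln\frac{\Theta_{a+1}(\tau)}{\Theta_a(\tau)}\Big|,\qquad \Delta_q=\frac{2\chi_q}{1+q}.\tag{10}$$

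**Lemma 1.** *Let $\beta$ be measurable, with $q\le\gamma_-\le\beta\le\gamma_+\le1$ almost everywhere.*

*1) We have $h_{\gamma_+}\le h\le h_{\gamma_-}$, and $\sum_kb^kp_k(\tau)\le(1+(b-1)\tau)\sum_kp_k(\tau)$.*

*2) If $\gamma=q^a$ with $0\le a\le1$, then $\tau h_\gamma(\tau)=r(\gamma)\Theta_{a+1}(\tau)/\Theta_a(\tau)+o(1)$ as $\tau\to\infty$.*

*3) The constant $\chi_q$ is finite. For $q\ge1/2$, $\chi_q<1.02\times10^{-4}$ and $\Delta_q<1.4\times10^{-4}$.*

The proof is in the Appendix.

### C. Almost All Nodes Are Busy

**Lemma 2.** *Let $x_s$ be the fraction of empty nodes at time $s$. Then*

$$\lim_{n\to\infty}\limsup_{T\to\infty}\frac1T\sum_{s<T}E\,x_s=0.\tag{11}$$

Proof: 1) We first adapt the argument of Aldous [3]. Consider a system without queues in which a Poisson number of packets, of mean $\nu>0$, is born in each slot. Each packet follows its own free schedule until it transmits alone. Call a slot a *hole* if it has at most one transmission. Adding other transmissions can only delay departures, by induction on time, and so can only remove holes. We claim that the holes have density zero almost surely.

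For a time $u$, let $\ell$ range over the powers of two in $[\sqrt u,u/2]$. Define two events.

- $E_u$: for each $\ell$, at least $\nu\ell/4$ packets born in $[u-2\ell,u-\ell)$ have free window at most $4b\ell$ at time $u$.
- $F_u$: for each $\ell$, there are at most $\nu\ell/8$ holes in $[u-2\ell,u)$.

By Markov's inequality, each count in $E_u$ is Poisson with mean at least $\nu\ell/2$. Hence $\Pr\{E_u^c\}\le ue^{-c\sqrt u}$ for some $c>0$.

On $E_u\cap F_u$, each $\ell$ contributes at least $\nu/(32b)$ to the sum $G$ of the transmission probabilities in slot $u$. The probability of a hole is at most $2e^{-G/2}$, and therefore at most $2u^{-c'}$ for some $c'>0$ and all large $u$.

For $u\ge u_0$, let $Y_u$ indicate that $E_u\cap F_u$ holds and slot $u$ is a hole. Put $Y_u=0$ for $u<u_0$. If $u_0$ is large, Azuma's inequality shows that the sum of $Y$ over $[u-2\ell,u)$ exceeds $\nu\ell/8$ with probability at most $e^{-c\ell}$.

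Now condition on at least two births in each of the first $u_0$ slots. This increases the births stochastically and preserves all the bounds. For large $u_0$ the failure probabilities, summed over $u\ge u_0$ and $\ell$, are less than one. If no failure occurs, induction shows that every $F_u$ with $u\ge u_0$ holds and that $Y$ marks all the holes. By the martingale strong law they then have density zero.

Thus the claim holds with positive probability. By ergodicity, it holds almost surely for the system fed only by the births after some finite time. The monotonicity noted above extends it to the whole system.

2) Fix $\epsilon>0$, and start the network from any state with at least $\epsilon n$ empty nodes. Mark the first packet to arrive at each of $\lceil\epsilon n\rceil$ of them. Over a fixed number of slots, the marked arrivals converge in total variation to a Poisson stream with $\nu=\epsilon\hat\lambda$. By monotonicity, the network can have a success only in a hole of the marked system run in isolation. So there is a $U$ such that, for large $n$, the expected number of successes in the next $U$ slots is at most $\epsilon U$.

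3) Let $I_s$ indicate a success in slot $s$, and let a bar denote the expected average over $s<T$. The fraction $x_s$ grows by at most $1/n$ per slot. Cutting time into blocks of $U$ slots and using 2), we obtain $\overline{xI}\le\epsilon+U/n+U/T$.

The number $nx_s$ increases by at most $I_s$ and decreases by a binomial variable of mean $\hat\lambda x_s$. Summing the mean increments of its square gives

$$\hat\lambda\,\overline{x^2}\le\overline{xI}+O(1/n)+n/(2T).$$

Let $T\to\infty$, then $n\to\infty$, then $\epsilon\to0$. □

## III. CAPTURE EMPTIES THE QUEUE

In this section $n$ is fixed. Constants $c,C>0$ may depend on $n$, $q$ and $\hat\lambda$, but not on the state.

Suppose node $i$ is nonempty and in phase 0, and count time from this moment. For a large constant $s_0$, a *try* of node $i$ imposes two rules.

- Node $i$ transmits in slots $0,\ldots,s_0$, and no other node transmits in slot $s_0$.
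- If another node transmits in a slot $s>s_0$, then node $i$ transmits at least once in $(s,s+s^{1/4}]$, and no other node transmits in $(s,s+s^{1/2}]$.

The try *fails* as soon as a rule is broken. If the queue of node $i$ empties first, the try ends and is called a *capture*.

While the rules hold, node $i$ transmits whenever another node does. Hence no other node succeeds during a capture. The second rule allows only $O(\sqrt u)$ interruptions in the first $u$ slots. Therefore

$$\text{at most $Cu^{3/4}$ of the first $u$ slots of a try are not successes of node $i$.}\tag{12}$$

When a try fails, node $i$ is nonempty and $V_i\le b^{s_0+2}$.

Part 1 of the next lemma is a uniform version of the capture effect proved for saturated nodes in [9].

**Lemma 3.** *There are constants $s_0$ and $\ell_0$ such that, from any state in which node $i$ is nonempty and in phase 0:*

*1) The try is a capture with probability at least $c$.*

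*2) It fails after more than $u$ slots with probability at most $Cu^{-1/2}$.*

*3) If $Q_i=\ell\ge\ell_0$, then with probability at least $c$, at least $\ell$ of the next $4\ell$ slots are idle.*

Proof: Let $\mathcal T$ be the set of transmission times in the free schedules of the other nodes. They follow these schedules throughout the try. By (7), their free windows satisfy $E\,V_j(s)^{-2}\le Cs^{-2}$. So $\Pr\{s\in\mathcal T\}\le C/s$, and $\Pr\{s,s'\in\mathcal T\}\le C/s^2$ for $s<s'$. The probability that $\mathcal T$ contains a pair with $u<s<s'\le s+\sqrt s$ is thus at most $Cu^{-1/2}$.

Also by (7), each free window exceeds $c\ell$ at time $\ell$ with probability at least $1/2$, if $\ell$ is large. So $\mathcal T$ misses $[\ell,4\ell)$ with probability at least some $c_1>0$. Choose $s_0$ so large that:

- with probability at least $1-c_1/2$, the set $\mathcal T$ contains neither $s_0$ nor a close pair as above with $s>s_0$;
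- with probability at least $1/2$, every interval $(s,s+s^{1/4}]$ with $s>s_0$ contains a slot $s'$ with $\xi_{i,s'}\le q$.

These two events and the event $\{\xi_{i,s}\le q^{s_0}\text{ for all }s\le s_0\}$ are independent, and together they exclude failure. The queue then empties almost surely, by (12) and $\lambda\le1/4$. This proves 1).

A failure after $u$ slots, for large $u$, needs a close pair beyond $u/3$, or an interval $(s,s+s^{1/4}]$ with $s>u/3$ on which all $\xi_{i,s'}>q$. This proves 2).

For 3), require in addition that $\mathcal T$ misses $[\ell,4\ell)$ and that node $i$ receives at most $3\ell/2$ packets in $4\ell$ slots. All these events together have probability at least $c$. The try lasts at least $\ell$ slots, and afterwards no other node transmits before time $4\ell$. So there are at most $C\ell^{3/4}\le\ell/2$ collisions and at most $5\ell/2$ successes. □

A try succeeds with a probability that may be very small. The next lemma shows that the node gets many tries before it can be pushed into a deep phase.

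**Lemma 4.** *For each $\delta>0$ there is a $K$ with the following property. Let $u\ge1$, and let node $i$ be in phase 0 with more than $Ku$ packets. Call another node heavy if it now has more than $u$ packets. Then with probability at least $1-\delta$, within $Ku$ slots either a heavy node transmits or a capture by node $i$ begins.*

Proof: 1) Assume first only that node $i$ is nonempty and $V_i\le u$. Let $G$ be the end of the first slot in which node $i$ succeeds or a heavy node transmits. We show that $G/u$ is tight, uniformly in $u$ and in the state.

At a time $1\le s<G$, node $i$ and all heavy nodes are in positive phases. So every node in phase 0 has at most $u+s$ packets. From time 1 on, cut time into rounds as follows.

If some node in phase 0 has $\ell\ge\ell_0$ packets, the round has length $m=4\ell$. Otherwise it has length $m=\ell_0+1$. In the second case the round contains an idle slot whenever it has no arrival and no transmission from a positive phase. With Lemma 3, this shows that in both cases at least $cm$ slots of the round are idle with probability at least $c$.

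Let $Y_s$ be $u+s$ plus the free window of node $i$ at time $s$. For a round starting at $s<G$ we have $m\le CY_s$ and, given the past,

$$E[\ln Y_{s+m}-\ln Y_s]\le bm/Y_s .$$

We claim that $\Pr\{G\le s+m\}\ge c'm/Y_s$, again given the past. This is clear if the probability is at least $c/3$. Otherwise, by Markov's inequality, the following hold together with probability at least $c/3$: we have $G>s+m$, the round has at least $cm$ idle slots, and $V_i\le C'Y_s$ throughout it. By (5), $\Pr\{G\le s+m\}$ is at least the expected sum of $1/V_i$ over the idle slots of the round that precede $G$. The claim follows.

Summing over all rounds begun before $G$ gives $E\ln(Y_G/Y_1)\le b/c'$. Since $Y_1\le(b+2)u$ and $Y_G\ge G$, tightness follows.

2) Now start a try. If it fails at time $s$, apply 1) with $u+s+b^{s_0+2}$ in place of $u$. Any node that is heavy for this value was heavy initially. Start a new try after the next success of node $i$, and continue in this way.

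By Lemma 3, the number of tries has a geometric tail and the lengths of failed tries are tight. With 1), the total time divided by $u$ is tight. This determines $K$, and the queue of node $i$ cannot empty within $Ku$ slots. □

**Theorem 1.** *Fix $n$ and $0<\epsilon<1$. With probability tending to one as $T\to\infty$, the following hold.*

*1) Suppose that a success of node $i$ ends at time $\tau\le T$ and $Q_i(\tau)\ge\epsilon T$. Then some capture by node $i$ begins by time $\tau+\epsilon T$ and lasts until the first time after $\tau$ at which its queue is empty.*

*2) Before time $T$, at most $\epsilon T$ successes are made from a positive phase and leave at least $\epsilon T$ packets in the queue.*

Proof: *Step 1: counting tries.* Fix a node $j$ and $1\le v\le T$. Start a try whenever node $j$ has just succeeded, has at least $v$ packets, and has no try running. A capture started in this way lasts at least $v$ slots. By Lemma 3, the number $N$ of tries started by time $T$ satisfies $EN\le CT/v$.

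Every success that leaves at least $v$ packets lies in a try or immediately precedes one. Inside a try, a success from a positive phase follows a slot counted in (12). So the expected number of successes in 2) is $O(T^{3/4})$, which proves 2).

Next let $2\le v\le T$, and use these tries with threshold $v/2$. Idle slots inside tries are counted by (12). Outside tries, if $Q_j\ge v$ and $V_j\le w$, then $\pi\le w\sigma_j$ and a success of node $j$ starts a try. Hence

$$E\sum_{s<T}\pi(s)\,\mathbf 1\{Q_j(s)\ge v,\ V_j(s)\le w\}\le C\,\frac Tv\,(w+T^{3/4}).\tag{13}$$

*Step 2: long waits.* Fix $\eta>0$. Consider the successes before $T$ that are made at age at least $\eta T$ and leave at least $\epsilon T/2$ packets. We show that, with probability tending to one, each is followed within $\epsilon T/4$ slots by the start of a capture by the same node.

Let $\delta>0$. A wait of length $\eta T$ contains a cell of the grid of spacing $\eta T/3$. By (7) there is a $\theta>0$ such that, except with probability $\delta+o(1)$, all these successes are made from windows at least $\theta T$. Call any success from such a window a *wake-up*. The expected number of wake-ups is at most $n/\theta$.

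Let $v_m=\Lambda^{m-3n}\epsilon T/4$ for $0\le m\le3n$, with $\Lambda$ large. Call a state *bad* if $Q_j\ge v_{m+1}$ and $V_j\le v_m$ for some $j$ and $m$. By (5), a wake-up has probability at most $2n\pi/(\theta T)$ in each slot. By (13), the expected number of wake-ups from bad states is at most $C/(\theta\Lambda)+o(1)$.

At any other wake-up, the windows of the $n-1$ other nodes miss one of the $n$ intervals $(v_m,v_{m+3}]$, $m=0,3,\ldots,3n-3$. Apply Lemma 4 just after the wake-up, with $u=v_{m+1}+1$, error probability $\delta\theta/n$, and $\Lambda\ge2K$.

Since the state was not bad, all heavy nodes have windows above $v_{m+3}$. They stay silent for $v_{m+2}\ge Ku$ slots, except with probability $n/\Lambda$. The total error probability is therefore at most $2\delta+C/(\theta\Lambda)+o(1)$. Let $\Lambda\to\infty$ and then $\delta\to0$.

*Step 3: proof of 1).* Use the tries of Step 1 with $v=\epsilon T/2$. For large $M$, with probability close to one each node has at most $M$ tries, and all failed tries are shorter than $\sqrt T$.

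Given $i$ and $\tau$ as in 1), let $\tau_0$ be the last earlier time with $Q_i<\epsilon T/2$. Then $\tau-\tau_0\ge\epsilon T/2$. If one of the tries is a capture that begins by $\tau$ and ends after $\tau_0$, it ends after $\tau$, and we are done.

Otherwise the successes of node $i$ in $[\tau_0,\tau)$ are covered by $M$ intervals of length $\sqrt T+1$. The last slot of $[\tau_0,\tau)$ is such a success. So one of these successes is made at age at least $\epsilon T/(4M)$. By Step 2, a capture begins in $(\tau_0,\tau+\epsilon T/4]$. The queue is nonempty throughout this interval, so that capture is the one required. □

## IV. FLUID LIMITS OF LARGE NETWORKS

### A. Scaling

Put $d=T/n^3$. Choose $T_0(n)\ge n^{10}$ so large that, for $T\ge T_0(n)$, the following hold on $[0,nT]$ with probability at least $1-1/n$.

- The conclusions of Theorem 1 hold with $d$ in place of $\epsilon T$.
- Over every interval, each of the following counts differs by at most $d$ from the sum of its conditional probabilities: arrivals at a given node; idle slots; successes from a positive phase; slots with a transmission from a window at least $n^2$.

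The second item follows from Kolmogorov's inequality. We also require that $C(nT)^{3/4}<d/2$, for the constant in (12), and that the averages in (11) exceed their upper limit by at most $1/n$ from $T_0(n)$ on. From now on, constants do not depend on $n$.

On this event, at each time $s\le nT/2$,

$$|Q_i(s)-\lambda A_i(s)|\le4d\quad\text{for all nodes but at most one.}\tag{14}$$

Indeed, a node violating (14) was left with at least $3d$ packets at its last success. Two such nodes would both be capturing throughout $[s+d,s+2d]$. By (12) both would succeed there, which is impossible.

Every node satisfies $Q_i(s)\le\lambda s+d$. Hence

$$D(s)=\lambda\sum_i\big(s-A_i(s)\big)+O(nd+s/n).\tag{15}$$

Theorem 1 also gives the following, since a node of age $A$ holds at least $\lambda A-d$ packets:

$$\text{if a node of age $A$ succeeds in slot $s$, no other node succeeds in $[s+2d,\,s+\lambda A-2d]$.}\tag{16}$$

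Take any sequence $n\to\infty$ and any integer powers $T=T_n\ge T_0(n)$ of $b$. A node is at *level* $k\in\mathbb Z$ if $V_i=b^kT$. If its level is at least $l$, let $A_i^l$ be the time since it last entered level $l$. Otherwise put $A^l_i=0$. For $k\ge l$ and integers $p\ge0$, consider

$$\frac1n\sum_i(A_i^l/T)^p\,\mathbf 1\{\text{node $i$ is at level }k\}\quad\text{at time }tT,\tag{17}$$

where $0^0=1$.

We use the pathwise method of fluid limits [17]. Place the networks on one probability space. In this section and the next we meet countably many error terms that tend to zero in probability. Along a subsequence they do so almost surely, and we fix a sample point at which they do.

A *fluid limit* is a limit along a further subsequence on which $t\mapsto1-\pi(tT)$ converges weak-* in $L^\infty$ to a function $\beta$, and each function (17) converges locally uniformly to a function $a_k^{l,p}$. Write

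$$u_k=a_k^{k,0},\qquad y_l=1-\sum_{k\ge l}u_k,\qquad v_l=\sum_{k<l}b^ku_k,$$

$$\mu_p^l=\sum_{k\ge l}a_k^{l,p},\qquad \rho_p^l=\sum_{k\ge l}q^ka_k^{l,p}.$$

As $l\to-\infty$, the last two functions increase to limits $\mu_p$ and $\rho_p$. Thus $\mu_0$ is the fraction of nodes whose windows are of the order of the elapsed time.

### B. The Limit Equations

**Lemma 5.** *Every subsequence contains one that has a fluid limit. In any fluid limit, with zero initial values,*

$$\dot a_k^{l,p}=p\,a_k^{l,p-1}+\beta q^{k-1}a_{k-1}^{l,p}-q^ka_k^{l,p},\tag{18}$$

$$\dot v_l=(b\beta-1)y_l-b\beta u_{l-1},\tag{19}$$

*where $a_{l-1}^{l,0}=u_{l-1}$ and $a_{l-1}^{l,p}=0$ for $p\ge1$. Moreover, locally uniformly in $t$ and for $p\ge1$,*

$$\frac1n\sum_i\Big(\frac{Q_i(tT)}{\lambda T}\Big)^p\to\mu_p(t),\qquad \frac{D(tT)}T\to\hat\lambda\big(t-\mu_1(t)\big).\tag{20}$$

Proof: Fix a horizon $t\le H$. A node at level $k$ transmits with probability $q^k/T$, and then collides with probability $1-\pi+O(1/T)$. So the drift of (17) per slot is $1/T$ times the right side of (18), with $1-\pi$ for $\beta$, up to $O(T^{-2})$.

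Apart from ageing, (17) changes by $O(1/n)$ for each transmission from level $k-1$ or $k$. The number of these in a slot has second moment $O(n/T)$. The martingale part therefore has variance $O(1/n)$. The drifts are bounded, which gives compactness. Uniform convergence of (17) lets us pass to the limit in its products with $1-\pi$, which gives (18).

In the same way, the fraction of nodes that ever pass level $k$ is at most $Hq^k+o(1)$. So sums over high levels pass to the limit.

For (19), consider $(nT)^{-1}\sum_iV_i\mathbf 1\{\text{level}<l\}$. Its drift is given by (6), with a further loss $b(1-\pi)+o(1)$ for each node at level $l-1$. Empty nodes are negligible by Lemma 2. The terms $\sigma_i$, and returns from higher levels to window 1, are negligible because $\sum_i\sigma_i\le1$. The martingale increments have second moment $O\big((nT+n^2)/(nT)^2\big)$, so the martingale vanishes.

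Finally, suppose $A_i-A_i^l>3\epsilon T$. Then, over some cell of the grid of spacing $\epsilon T$, node $i$ followed its free schedule and stayed below level $l$. By (7) and the independence of free schedules, the fraction of such nodes is at most $C(H/\epsilon)(b^l/\epsilon)^3+o(1)$. Letting $l\to-\infty$ and then $\epsilon\to0$ shows that $n^{-1}\sum_i(A_i/T)^p\to\mu_p$. Now (20) follows from (14) and (15). □

**Lemma 6.** *For almost every $t$ we have $\beta(t)\ge q$, and $\mu_0(t)=1$ whenever $\beta(t)>q$.*

Proof: By (18), $\dot y_l\ge-\beta q^{l-1}u_{l-1}\ge-q^{l-1}y_l$. Since $y_l(0)=1$, the function $y_l$ stays positive. Also $0\le v_l/y_l\le b^{l-1}$. With (19) this gives

$$\frac{d}{dt}\frac{v_l}{y_l}\le b\beta-1-(b-1)\frac{\beta u_{l-1}}{y_l}\le b\beta-1 .$$

So the integral of $b\beta-1$ over any interval is at least $-b^{l-1}$ for every $l$. This proves $\beta\ge q$.

Next integrate (19) and let $l\to-\infty$. Then $v_l\to0$, $u_{l-1}\to0$ and $y_l\to1-\mu_0$. Hence $(b\beta-1)(1-\mu_0)=0$ almost everywhere. □

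Let $\beta_-$ and $\beta_+$ be the essential infimum and supremum of $\beta$ on $(0,\infty)$.

**Lemma 7.** *For $p\ge1$ and all $t$,*

$$e^{-\chi_q}r(\beta_+)\,\mu_{p-1}\le\rho_p\le e^{\chi_q}r(\beta_-)\,\mu_{p-1}.\tag{21}$$

*For almost every $t$,*

$$\dot\mu_p=p\mu_{p-1}-(1-\beta)\rho_p.\tag{22}$$

Proof: Let $P_k^l(s,t)$, $k\ge l$, solve the equations in (8) from a unit mass at level $l$ at time $s$. Put $j_l=\beta q^{l-1}u_{l-1}$. Given $j_l$, the triangular system (18) has the unique solution

$$a_k^{l,p}(t)=\int_0^t(t-s)^pj_l(s)P_k^l(s,t)\,ds.\tag{23}$$

Fix $t$, and let $m_l(ds)=j_l(s)\sum_kP_k^l(s,t)\,ds$. Then

$$\mu_{p-1}^l=\int(t-s)^{p-1}\,m_l(ds),\qquad \rho_p^l=\int(t-s)^{p-1}\,\tau h(\tau)\,m_l(ds).$$

Here $\tau=q^l(t-s)$, and $h$ is the function of Lemma 1 for the environment $\beta(s+b^l\,\cdot)$. By that lemma, $\tau h(\tau)$ lies between the two constants in (21) for $\tau\ge K$, up to an error that vanishes as $K\to\infty$.

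For $\tau<K$ we have $\tau h\le K$, and $h\ge c_K>0$ by Lemma 1. Hence

$$m_l\{\tau<K\}\le c_K^{-1}\sum_{k\ge l}q^{k-l}u_k(t),$$

which tends to zero as $l\to-\infty$, because $\sum_ku_k\le1$. This proves (21).

Summing (18) over $k$ gives (22) for $\mu_p^l$ and $\rho_p^l$. Monotone convergence in the integrated equation completes the proof. □

By (20) and (22), the limit of $D(tT)/T$ is $\int_0^tS$, where

$$S=\hat\lambda\big(1-\mu_0+(1-\beta)\rho_1\big).\tag{24}$$

The limiting rate of collisions is $\beta-S\ge0$.

## V. COLLISIONS ON A CHANNEL BUSIER THAN $q$

Where $\beta>q$, almost all nodes are in deep phases. This does not yet exclude collisions, because a vanishing fraction of the nodes could produce them. We show that such a group would keep sending more nodes into deep phases than the network contains.

**Theorem 2.** *In any fluid limit, $S(t)=\beta(t)$ for almost every $t$ with $\beta(t)>q$.*

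Proof: Fix integers $H\ge1$ and $l$, and a rational $\delta\in(0,1-q)$. Constants may depend on them. Put

$$g=\ln n,\qquad L=Tg^4/n,\qquad U=\lfloor n^{0.1}\rfloor L,\qquad \kappa=\delta^2/(2b^3).$$

Let $V^*$ be the least power of $b$ above $Lg^3$. Cut time into blocks of length $L$, and consider those within $[0,HT]$. "Almost all blocks" means all but a fraction that tends to zero in probability.

Let $R(s)=n^{-1}\sum_iA_i^l/V_i$. In a fluid limit, $R(tT)\to\rho_1^l(t)$ uniformly on $[0,H]$.

*Step 1: idle slots produce successes.* By (15), the number of successes in a block is at least the sum of $\lambda A_i^l$ over those successes, less $O(T/n)$. By (5), the conditional means of the terms of this sum add up to at least $\hat\lambda\sum_s\pi(s)R(s)$.

Each term is $O(T/n)$, and is nonzero with probability $O(n/T)$ in each slot. So the martingale part has variance $O(LT/n)=o(L^2)$. Hence, in almost all blocks,

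$$\text{number of successes}\ \ge\ \hat\lambda\sum_s\pi(s)R(s)-\delta L.\tag{25}$$

*Step 2: collisions need many nodes.* Work on the event of Section IV-A. Suppose an interval of at most $L$ slots contains at least $\delta L/4$ collisions. We claim that, for large $n$,

$$\text{at least $n/g^2$ nodes succeed in it, and }\ \sum_s\pi(s)\ge L/g^3 .\tag{26}$$

At most $L/n+d$ of its slots contain a transmission from a window at least $n^2$. A packet transmits $O(g)$ times from smaller windows. So at least $cL/g$ different packets collide in the interval. All but $n$ of them also succeed in it, from a positive phase.

By Theorem 1, all but $d$ of these successes leave fewer than $d$ packets. One node can have at most $\lambda L+2d+1\le2\lambda L$ such successes in the interval. So at least $cn/g$ nodes succeed.

By (5) and $\pi\le\exp(-\sum_{i\text{ nonempty}}1/V_i)$, a success from a positive phase has probability at most $\pi\ln(1/\pi)/(1-q)\le C\sqrt\pi$. Thus $\sum_s\sqrt{\pi(s)}\ge cL/g$. The Cauchy–Schwarz inequality gives $\sum_s\pi(s)\ge cL/g^2$, which proves (26).

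*Step 3: a capture creates a cohort.* Call a block *crowded* if it has at least $\delta L$ collisions and $R\ge\delta$ throughout it. The *cohort* of a block consists of the nodes that succeed in it and have window $V^*$ at its end. We show that, uniformly over blocks,

$$\Pr\{\text{the block is crowded and its cohort is smaller than }n^{1-\kappa/100}\}\to0.\tag{27}$$

Let $\tau_1$ and $\tau_2$ be the times at which the block has seen $\lceil\delta L/4\rceil$ and $2\lceil\delta L/4\rceil$ collisions.

Each ratio $A_i^l/V_i$ is at most $Hq^l$. So when $R\ge\delta$, at least $cn$ nodes have $A_i^l/V_i\ge\delta/2$. These nodes have ages at least $cT$ and windows at most $CT$. A success at age at least $cT$ then has probability at least $c\pi n/T$.

By (26), these probabilities add up to at least $cg$ between $\tau_1$ and $\tau_2$. The probability that they do so without such a success occurring is $O(1/g)$. Let $\tau$ be the first such success after $\tau_1$. By (16), no other node succeeds during the $v=c'T/n$ slots that follow the stopping time $\tau+2d$. These slots lie in the block, since at least $\delta L/4$ slots remain after $\tau_2$.

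By (26), at least $n/g^2$ nodes succeed in the block before $\tau_1$. The expected number of nodes that succeed in the block and later reach window $V^*$ within it is at most $nbL/V^*\le bn/g^3$. So, except with probability $O(1/g)$, at time $\tau+2d$ there are at least $n/(2g^2)$ nodes, other than the one that succeeded at $\tau$, that have succeeded in the block and have windows below $V^*$.

Such a node joins the cohort if its free schedule reaches $V^*$ within $v$ slots and then stays silent for $L$ slots. We bound the probability of this in three stages.

- By (7), its window exceeds $cv$ within $v/2$ slots with probability at least $1/2$.
- Since $V^*/v=O(g^7)$, at most $J=O(\ln g)$ phases remain. Each takes at most $v/(2J)$ slots with probability at least $g^{-8}$.
- The final silence has probability at least $1-L/V^*$.

The product is at least $\exp(-C\ln^2g)=n^{-o(1)}$. The free schedules are independent, so Chebyshev's inequality gives (27).

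*Step 4: a cohort lasts long on a busy channel.* Following Riesz's proof of the maximal ergodic theorem [18], call a block a *leader* if $1-\pi$ has average at least $q+\delta$ over every run of at most $U/L+1$ consecutive blocks that starts with it. We show that almost all blocks fail to be crowded leaders.

Count time $u\le U$ from the end of a block. Let $N(u)$ be the number of members of its cohort that have not succeeded again. Let $X(u)$ and $Z(u)$ be the sums of their windows and of their squared windows.

The drift of $X$ is $b(1-\pi-q)N+O(1)$, and the drift of $Z$ is at most $b^2X$. A free window started at $V^*\le U$ has $m$th moment $O(U^m)$ up to time $U$, for $m\le3$. The martingale increments of $X$ and $Z$ therefore have second moments $O(nU+n^2)$ and $O(nU^3+n^2U^2)$. By Doob's inequality, for almost all blocks these martingales stay below $n^{0.6}U$ and $n^{0.6}U^2$ in absolute value.

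Suppose in addition that the block is a leader and $N(0)\ge n^{1-\kappa/100}$. The errors are then $o(V^*N(0))$ and $o(V^{*2}N(0))$. Put

$$I(u)=V^*N(0)+\sum_{s<u}N(s).$$

All partial sums of $1-\pi-q-\delta$ from time 0 are at least $-2L$, and $N$ is nonincreasing. Summation by parts gives

$$\sum_{s<u}\big(1-\pi(s)-q\big)N(s)\ge\delta\sum_{s<u}N(s)-2LN(0).$$

Since $L=o(V^*)$, we obtain

$$\delta I(u)\le X(u)\le bI(u),\qquad Z(u)\le2b^3(V^*+u)I(u).$$

By the Cauchy–Schwarz inequality,

$$I(u+1)-I(u)=N(u)\ge\frac{X(u)^2}{Z(u)}\ge\frac{\kappa I(u)}{V^*+u}.$$

Hence $I(U)\ge V^*N(0)(U/V^*)^\kappa$, and so $\sum_{u<U}N(u)\ge Ln^{1+\kappa/20}$ for large $n$.

At a given time, a node is counted only for the block that contains its last success. These sums therefore total at most $n(HT+U)$ over all blocks. Only a fraction $O(n^{-\kappa/20})$ of the blocks can have such a large sum. Together with (27), this proves the assertion.

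*Step 5: conclusion.* In a fluid limit, let $\mathcal J\subset(0,H)$ be a closed interval on which $\rho_1^l>\zeta$, where $\zeta>\delta$. Scan its blocks from left to right. Skip each leader. At any other block, remove a run of at most $U/L+1$ blocks on which $1-\pi$ has average below $q+\delta$, and continue after that run. The overhang at the end has length $o(T)$.

By Step 4, collisions in the skipped blocks number at most $\delta$ times their total length, plus $o(T)$. In the removed runs,

$$\sum(1-\pi)\le\frac{q+\delta}{1-q-\delta}\sum\pi .$$

Subtracting the successes guaranteed by (25) and passing to the limit gives

$$\int_{\mathcal J}(\beta-S)\le\Big(\frac{q+\delta}{1-q-\delta}-\hat\lambda\zeta\Big)^+\int_{\mathcal J}(1-\beta)+\delta|\mathcal J| .$$

Let $\delta\to0$. Shrink $\mathcal J$ to a Lebesgue point, using the continuity of $\rho_1^l$, and then let $l\to-\infty$. For almost every $t$ with $\rho_1(t)>0$,

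$$\beta-S\le\Big(\frac q{1-q}-\hat\lambda\rho_1\Big)^+(1-\beta).$$

If $\beta>q$, then $\mu_0=1$ by Lemma 6. So $\rho_1>0$ by (21), and $S=\hat\lambda(1-\beta)\rho_1$ by (24). The last inequality becomes

$$\beta\le\max\Big\{\frac{q(1-\beta)}{1-q},\,S\Big\}.$$

The first entry is less than $\beta$, so $S=\beta$. □

## VI. THROUGHPUT, PSEUDO-STABILITY AND QUEUE LENGTHS

A closed bound that holds in every fluid limit for $1\le t\le b$ holds in the long run with any positive slack. To see this, suppose it does not. Then it fails, with probability bounded away from zero, along a sequence $n\to\infty$ at times $\theta_nT_n$, where $1\le\theta_n<b$ and $T_n\ge T_0(n)$ is a power of $b$. Pass to a subsequence on which the error terms vanish almost surely. With positive probability the failure still occurs infinitely often. A fluid limit along those $n$ gives a contradiction.

### A. The Throughput Curve

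Write $z(\gamma)=\ln\frac\gamma{1-\gamma}$.

**Theorem 3.** *Let $0<q<1$, $\hat\lambda>0$ and $\delta>0$, and define $\alpha$ and $S^*$ as in (2) and (3). In the long run:*

*1) The throughput satisfies*

$$e^{-\Delta_q}S^*-\delta\le\frac{D(t)}t\le e^{\Delta_q}S^*+\delta.\tag{28}$$

*2) The fraction of non-idle slots before $t$ satisfies the same bounds with $q^\alpha$ in place of $S^*$.*

*3) If $z(q^\alpha)>z(q)+\Delta_q$, then the fraction of collisions is at most $\delta$, and*

$$1-D(t)/t\le e^{\Delta_q}(1-S^*)+\delta .$$

Since $S^*=q^\alpha\to1$ as $\hat\lambda\to\infty$, part 3) shows that the throughput tends to one for every $q$.

Proof: Regard $\ln r(\gamma)$ as a function $\varphi$ of $z=z(\gamma)$, for $q\le\gamma<1$. Then

$$\varphi'(z)=\gamma-\frac{1-\gamma}{\ln(1/\gamma)}.$$

The fraction is the logarithmic mean of $\gamma$ and 1, so it lies in $[\gamma,(1+\gamma)/2]$. Therefore $-(1-q)/2\le\varphi'\le0$. The map

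$$\Psi(z)=\max\{z(q),\ \ln\hat\lambda+\varphi(z)\}$$

is thus a contraction with constant $(1-q)/2$. Since $(1-q^\alpha)r(q^\alpha)=\alpha$, its fixed point is $z^*=z(q^\alpha)$.

Take a fluid limit, and put $z_\pm=z(\beta_\pm)$. By Lemma 6 there are two cases at almost every time.

If $\beta>q$, Theorem 2 and (24) give $\beta/(1-\beta)=\hat\lambda\rho_1$, with $\mu_0=1$. By (21),

$$\hat\lambda e^{-\chi_q}r(\beta_+)\le\frac\beta{1-\beta}\le\hat\lambda e^{\chi_q}r(\beta_-).\tag{29}$$

In particular $z_+<\infty$.

If $\beta=q$, we use (21), (24) and $(1-q)r(\beta_+)\le(1-q)r(q)=1$ to obtain

$$q\ge S\ge\hat\lambda(1-q)e^{-\chi_q}r(\beta_+).\tag{30}$$

So the lower bound in (29) holds in this case too. Combining the two cases,

$$\Psi(z_+)-\chi_q\le z_-\le z_+\le\Psi(z_-)+\chi_q.\tag{31}$$

The number $M=\max|z_\pm-z^*|$ therefore satisfies $M\le\frac{1-q}2M+\chi_q$, that is, $M\le\Delta_q$. Hence

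$$|z(\beta(t))-z^*|\le\Delta_q\ \text{ a.e.},\qquad |\varphi(z_\pm)-\varphi(z^*)|+\chi_q\le\Delta_q.\tag{32}$$

Both $\ln\gamma$ and $\ln(1-\gamma)$ are 1-Lipschitz in $z$. So $\beta/q^\alpha$ and $(1-\beta)/(1-q^\alpha)$ lie between $e^{-\Delta_q}$ and $e^{\Delta_q}$. This proves 2). Under the hypothesis of 3), we have $\beta>q$ and hence $S=\beta$ almost everywhere, which proves 3).

For the lower bound in 1), if $\beta>q$ then $S=\beta\ge e^{-\Delta_q}q^\alpha\ge e^{-\Delta_q}S^*$. If $\beta=q$, then (30) and (32) give $S\ge e^{-\Delta_q}\hat\lambda(1-q^\alpha)r(q^\alpha)=e^{-\Delta_q}S^*$.

For the upper bound, if $\hat\lambda>q$ then $S\le\beta\le e^{\Delta_q}q^\alpha=e^{\Delta_q}S^*$. If $\hat\lambda\le q$, then $\int_0^tS\le\hat\lambda t=S^*t$. □

The following table compares the two formulas for BEB. The entries are evaluations of the formulas, not simulations.

| Input rate $\hat\lambda$ | 0.3 | 0.5 | 0.6 | 1 | 2 | 5 | 10 |
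|---|---|---|---|---|---|---|---|
| Prediction (1) | 0.300 | 0.347 | 0.347 | 0.347 | 0.347 | 0.347 | 0.347 |
| Throughput $S^*$ | 0.300 | 0.500 | 0.537 | 0.641 | 0.767 | 0.885 | 0.937 |

### B. The Pseudo-Stable Region

**Corollary 1.** *Let $\delta>0$.*

*1) If $\hat\lambda\le qe^{-\chi_q}$, then in the long run $|D(t)/t-\hat\lambda|\le\delta$, and the fraction of idle slots is within $\delta$ of $1-q$.*

*2) If $\hat\lambda>q$, then in the long run $D(t)/t\le\hat\lambda/(1+\hat\lambda-q)+\delta$.*

Proof: Integrating (19) and letting $l\to+\infty$ gives

$$\sum_kb^ku_k(t)=\int_0^t(b\beta-1).\tag{33}$$

In case 1), the upper bound in (29) is at most $q/(1-q)$. So $\beta=q$ almost everywhere. By (33) all $u_k$ vanish. Hence $\mu_1=0$ and $S=\hat\lambda$.

In case 2), Lemma 1 and (23) give $\sum_{k\ge l}b^ku_k\le b^l+(b-1)\mu_1^l$. So the left side of (33) is at most $(b-1)\mu_1$. Put $\bar S=t^{-1}\int_0^tS$. Using $\beta\ge S$ and (20), we get $b\bar S-1\le(b-1)(1-\bar S/\hat\lambda)$, which is the claim. □

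Thus, in the limit, BEB delivers all the traffic at every load up to $0.4999$ and at no load above $1/2$. Lemma 2 and part 1) confirm two features of the undesired stable point of [1]: nodes are almost always busy, and the idle fraction is $1-q$.

The region of admissible $q$ is different, however. For $\hat\lambda=0.3$, the pseudo-stable region in [1] is $0.387\le q\le0.832$. By Corollary 1 and (36), every $q\ge0.31$ delivers this load in the limit, and no $q<0.3$ does.

### C. Non-Stationarity in Overload

The generalized arcsine law $\mathrm{Beta}(1-a,a)$ has $p$th moment $m_p(a)=\prod_{j=1}^p(1-a/j)$. For $a=1$ it is the point mass at zero.

**Corollary 2.** *Let $\hat\lambda>q$ and $\alpha_\pm=\min\{1,\alpha e^{\pm2\Delta_q}\}$. For every integer $p\ge1$ and every $\delta>0$, in the long run*

$$m_p(\alpha_+)-\delta\le\frac1n\sum_i\Big(\frac{Q_i(t)}{\lambda t}\Big)^p\le m_p(\alpha_-)+\delta.$$

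Proof: By (20), it suffices to show that $m_p(\alpha_+)t^p\le\mu_p(t)\le m_p(\alpha_-)t^p$. For $p=1$ this follows from $\mu_1=t-\hat\lambda^{-1}\int_0^tS$ and the bounds on $S$ in the proof of Theorem 3.

By (21) and (32), $(1-\beta)\rho_p$ lies between $\alpha e^{-2\Delta_q}\mu_{p-1}$ and $\alpha e^{2\Delta_q}\mu_{p-1}$. Insert this in (22) and use induction on $p$. If $\alpha_+=1$, the lower bound is zero and there is nothing to prove for it. □

**Theorem 4.** *If $\hat\lambda>q$, there is no constant $\gamma$ such that, for every $\delta>0$, $|D(t)/t-\gamma|\le\delta$ holds in the long run.*

Proof: Suppose there is. If $T_n$ grows fast enough, then $D(tT)/T\to\gamma t$ in probability for every rational $t>0$. So some fluid limit has $S=\gamma$ almost everywhere.

If $\gamma\le q$, Theorem 2 forces $\beta=q$ almost everywhere. Then (33) gives $S=\hat\lambda>q$, a contradiction. Hence $\gamma>q$. It follows that $\beta=\gamma$ and $\mu_0=1$ almost everywhere, that $\gamma<1$ by (32), and that $\mu_1(t)=ct$ with $c=1-\gamma/\hat\lambda$.

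With $\beta$ constant, (23) is a convolution. By (35) in the Appendix, the kernel $\sum_kP_k^l$ has a Laplace transform proportional to

$$\Phi_l(x)=\sum_{m\ge l}\frac{\gamma^m}{(q;q)_{m-l}\,(x+q^m)},\qquad x>0 .$$

So the ratio of the Laplace transforms of $\mu_1^l$ and $\mu_0^l$ is $-\Phi_l'/\Phi_l$. Letting $l\to-\infty$ gives

$$\frac cx=-\frac{\Phi'(x)}{\Phi(x)},\qquad \Phi(x)=\sum_{m\in\mathbb Z}\frac{\gamma^m}{x+q^m},$$

where the series converges because $q<\gamma<1$. Thus $\Phi(x)$ is a multiple of $x^{-c}$ on the plane cut along the negative axis. That function is bounded near $x=-1$, whereas $\Phi$ has a pole there. This is a contradiction. □

## VII. CONCLUSIONS

In a large buffered Aloha network with exponential backoff and no cutoff, the long-run throughput in overload is governed by capture. A node that has waited long empties its whole queue when it next gets through. Up to the factor $e^{\pm\Delta_q}$, the throughput follows the input up to $\hat\lambda=q$ and then follows the curve $S=q^{S/\hat\lambda}$ towards one. The price is that a positive fraction of the nodes have gone unserved for a time comparable to the age of the network.

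Three questions remain open. We give no explicit bound on how large $n$ and the elapsed time must be, and both may need to be very large. For $qe^{-\chi_q}<\hat\lambda\le q$ we prove delivery of a fraction $e^{-\Delta_q}$ of the traffic, but not of all of it. Finally, we do not prove that the residual oscillation in overload settles to a unique profile periodic in $\ln t$.

## APPENDIX. PROOF OF LEMMA 1

Let $P_k$ be the solution of (8) with $\beta\equiv1$. This is the birth process of approximate counting. The $q$-series and Fourier computations in parts 2) and 3) follow Flajolet's analysis of that process [16].

1) Put $f_0=0$ and, for $k\ge1$,

$$f_k=q^{k-1}P_{k-1}/P_k,\qquad e_k=f_k-f_{k-1},\qquad c_k=q^{k-1}-q^k .$$

Since $\dot P_k/P_k=f_k-q^k$, we have $\dot f_k=-f_k(e_k+c_k)$. For $k\ge2$ it follows that

$$\dot e_k=-(f_k+c_k)e_k+f_{k-1}(e_{k-1}+c_{k-1}-c_k).$$

Now $e_1=f_1>0$ and $c_{k-1}>c_k$. Also $e_k>0$ near $\tau=0$, because $f_k\sim k/\tau$. By induction on $k$, all $e_k$ are positive for all $\tau>0$.

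The ratios $w_k=p_k/P_k$ lie in $[0,1]$. They satisfy $w_0=1$ and $\dot w_k=f_k(\beta w_{k-1}-w_k)$. For a constant $\gamma$, put $d_k=w_k-\gamma w_{k-1}$. Direct substitution gives

$$\dot d_k=-f_kd_k+e_k(\beta-\gamma)w_{k-1}+\beta f_{k-1}d_{k-1},\tag{34}$$

where the last term is absent for $k=1$. The integrating factor $e^{q^k\tau}P_k(\tau)$ vanishes at 0, and $d_k$ is bounded. By induction, all $d_k\ge0$ if $\gamma\le\beta$, and all $d_k\le0$ if $\gamma\ge\beta$.

So, in the likelihood ratio order, the distribution proportional to $p_k$ lies between those proportional to $\gamma_-^kP_k$ and to $\gamma_+^kP_k$. Taking means of the decreasing function $q^k$ gives the bounds on $h$. Taking $\gamma=1$ and the increasing function $b^k$ gives the other bound, since $\sum_kb^kP_k=1+(b-1)\tau$.

2) Let $F_\gamma=\sum_k\gamma^kP_k$, so that $h_\gamma=F_{q\gamma}/F_\gamma$. Conditioning on the first jump gives

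$$F_\gamma'(\tau)=-F_\gamma(\tau)+\gamma F_\gamma(q\tau),\qquad F_\gamma(0)=1 .$$

This equation has a unique solution, by Gronwall's inequality. Write $(x;q)_m=\prod_{j=0}^{m-1}(1-xq^j)$. For $\gamma<1$ the solution is

$$F_\gamma(\tau)=(\gamma;q)_\infty\sum_{m\ge0}\frac{\gamma^m}{(q;q)_m}e^{-q^m\tau}.\tag{35}$$

The equation is checked term by term, and the initial value is Euler's identity.

As $\tau\to\infty$, only large $m$ contribute. So for $\gamma=q^a$ with $a>0$,

$$F_\gamma(\tau)\sim\frac{(\gamma;q)_\infty}{(q;q)_\infty}\,\frac{\Gamma(a)}{\ln b}\,\tau^{-a}\,\Theta_a(\tau).$$

Part 2) follows from $(\gamma;q)_\infty=(1-\gamma)(q\gamma;q)_\infty$ when $a>0$, and from $F_1=1$ when $a=0$.

3) Compare the sum in (9) with $\Gamma(a)=\int_0^\infty x^ae^{-x}\,dx/x$, split at the points $q^m\tau$. This gives $q^a\le\Theta_a\le b^a$, so $\chi_q\le3\ln b$.

For a sharper bound put $\omega=2\pi/\ln b$. The Fourier series of $\Theta_a$ in $\ln\tau$ is

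$$\Theta_a(\tau)=\sum_{j\in\mathbb Z}\frac{\Gamma(a+i\omega j)}{\Gamma(a)}\,\tau^{-i\omega j}.$$

The ratio

$$\frac{|\Gamma(a+iy)|}{\Gamma(a)}=\prod_{k\ge0}\Big(1+\frac{y^2}{(a+k)^2}\Big)^{-1/2}$$

increases with $a$ and decreases with $|y|$. So $|\Theta_a-1|\le\delta_m$ for $0\le a\le m$ and $m=1,2$, where $\delta_m=2\sum_{j\ge1}|\Gamma(m+i\omega j)|$. If $\delta_2<1$, then

$$\chi_q\le-\ln(1-\delta_1)-\ln(1-\delta_2),\tag{36}$$

and this bound decreases as $q$ increases. The terms are explicit:

$$|\Gamma(1+iy)|^2=\frac{\pi y}{\sinh\pi y},\qquad |\Gamma(2+iy)|^2=(1+y^2)\frac{\pi y}{\sinh\pi y}.$$

At $q=1/2$ we have $\omega=9.0647\ldots$, $\delta_1<1.0\times10^{-5}$ and $\delta_2<9.1\times10^{-5}$. Hence for $q\ge1/2$, $\chi_q<1.02\times10^{-4}$ and $\Delta_q\le\frac43\chi_q<1.4\times10^{-4}$. At $q=0.31$, the bound (36) is below $0.017$. □
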